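\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\gammahat}{\widehat{\gamma}}
\newcommand{\Deltahat}{\widehat{\Delta}}
\newcommand{\Xtil}{\widetilde{X}}
\newcommand{\thetastar}{\theta^\ast}
\newcommand{\gammastar}{\gamma^\ast}
\newcommand{\alphastar}{\alpha^\ast}
\newcommand{\rhobar}{\overline{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of asymptotic normality\\ for the Constrained Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the asymptotic normality theorem for the Constrained Lasso (CLasso) of Yang [arXiv:1704.05098]. We treat the error in the low-dimensional parameter as a perturbation of the response, measured in Euclidean norm. The nuisance error is then bounded by completing one square, and it never has to be placed in a cone. The hypotheses are those of the original theorem, including the exact lower bound on the penalty level. The Gaussian term and the order of the remainder are also unchanged. The finite-sample bound is false as originally printed, so we prove a corrected one and show by examples that each correction is needed.
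\end{abstract}

\section{Introduction}

The Lasso \cite{Tib} estimates a sparse regression vector well even when covariates outnumber observations \cite{BRT}, but its shrinkage bias is too large for confidence intervals to be centered at it. The de-sparsified estimators of \cite{JM,vdG,ZZ} remove the leading part of this bias by one correction step. Yang \cite{Yang} proposed to build the correction into the estimator. His Constrained Lasso (CLasso) solves a score equation for the parameter of interest $\theta$ together with a Lasso problem for the nuisance parameter $\gamma$. His main result \cite[Theorem 3]{Yang} writes $\sqrt n\,(\thetahat-\thetastar)$ as a Gaussian vector plus a small remainder.

The difficulty is that each of the two equations contains the error made in the other. The argument in \cite{Yang}, which is the only one we know of, has five stages. It derives a preliminary bound on $\thetahat-\thetastar$ from the score equation. It checks that the penalty dominates, coordinate by coordinate, both the noise and the effect of this error. It deduces that $\gammahat-\gammastar$ lies in a cone. It bounds that vector in $\ell_2$ and then in $\ell_1$. Finally it returns to the score equation for a second estimate.

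In this paper, we replace these stages by two inequalities, one for each equation. The penalty is only asked to dominate a Gaussian vector that does not involve the estimator. The cone inclusion, the $\ell_2$ bound and the second analysis of the score equation all disappear, and so does one of the three terms of the original remainder. The proof takes about a page, and its only probabilistic tools are the Gaussian tail bound and Markov's inequality.

The bound printed in \cite{Yang} cannot be proved as it stands, because it is false. It treats a Gaussian vector as bounded, and it omits factors that depend on the normalization of the design. We keep the hypotheses and correct the bound. The corrections do not affect the rate $s\log p/\sqrt n$ or the efficient normal limit.

Section~\ref{sec:classo} recalls the estimator, explains the idea and credits its ingredients. Section~\ref{sec:theory} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} closes with a discussion. The whole proof of the main theorem is in Section~\ref{sec:mainproof}.

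\section{Constrained Lasso}\label{sec:classo}

\subsection{Model and method}

Consider the linear model
\[
Y=X\thetastar+Z\gammastar+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),
\]
with $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times p}$. The support $S$ of $\gammastar$ has at most $s$ elements, where $s\ge1$. Given $\alpha\in\mathbb R^{p\times d}$, put $\Xtil=X-Z\alpha$. The matrices $X$, $Z$ and $\alpha$ are deterministic, except in Corollary~\ref{cor:eff}.

We write $\|\cdot\|$ for the Euclidean norm, and on $\mathbb R^n$ we set $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n=\|a\|/\sqrt n$. For a matrix $A$, we write $A_j$ for its $j$th column, $\|A\|_\infty$ for its largest absolute entry, $\|A\|_{\infty,\infty}$ for the largest $\ell_1$ norm of a row, and $\|A\|_2$ for its operator norm.

The estimator in \cite[Theorem 3]{Yang} is a pair $(\thetahat,\gammahat)$ that solves
\begin{align}
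&\Xtil^T(Y-X\thetahat-Z\gammahat)=0,\label{eq:score}\\
&\gammahat\in\argmin_{\|\gamma\|_1\le\rhobar}\Big\{\tfrac12\|Y-X\thetahat-Z\gamma\|_n^2+\lambda\|\gamma\|_1\Big\}.\label{eq:lasso}
\end{align}
The solution need not be unique, and our bounds hold for all solutions at once. With $G=n^{-1}\Xtil^T\Xtil$ and $B=n^{-1}\Xtil^TZ$, define the Gaussian term $W$ and the remainder $\Deltahat$ by
\[
\sqrt n\,(\thetahat-\thetastar)=W+\Deltahat,\qquad
W=n^{-1/2}G^{-1}\Xtil^Tw\sim\mathcal N(0,\sigma^2G^{-1}).
\]

\subsection{Motivation}

Problem \eqref{eq:lasso} is a Lasso whose noise is $w-Xu$, where $u=\thetahat-\thetastar$. Let $\Pi$ be the orthogonal projection onto the span of the columns of $\Xtil$ and the columns $Z_j$, $j\in S$. We split the noise as
\begin{equation}\label{eq:split}
w-Xu=(I-\Pi)w+(\Pi w-Xu).
\end{equation}
The first part does not involve the estimator and is orthogonal to the active columns, so the penalty handles it with room to spare. The second part contains all of the coupling between the two equations. It is a short vector, so the quadratic loss absorbs it whatever its direction.

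\subsection{Relation with earlier analyses of the Lasso}

The ingredients are known for the ordinary Lasso, and our contribution is to combine them through \eqref{eq:split}. Projecting the noise off the active columns is the device of Dalalyan, Hebiri and Lederer \cite{DHL}. The form \eqref{eq:rec} in which we use the restricted eigenvalue condition corresponds to the compatibility factor in \cite[equation (10)]{DHL}, which follows Sun and Zhang \cite{SZ}. Belloni and Chernozhukov \cite[Theorem 1]{BC} bound the $\ell_1$ error of the Lasso when the response carries an approximation error measured in Euclidean norm, and our inequality \eqref{eq:second} is of this kind. We start from first-order optimality, as in \cite{KLT}, and we use the radius $\rhobar$ to control a quadratic error term, as in \cite{LW} and in \cite{Yang} itself.

The split has a second use. The union bound in \cite{Yang} is taken at level $\sigma\sqrt{2C\log p/n}$, where it does not give a failure probability $p^{-c}$. Bellec and Tsybakov \cite{BT} showed that the ordinary Lasso nevertheless satisfies high-probability oracle inequalities at the corresponding penalty level. Here the room left by \eqref{eq:split} lets us take the union bound slightly higher without raising $\lambda$.

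\section{Theory}\label{sec:theory}

\subsection{Asymptotic normality}

We use the design condition of \cite{Yang}, which goes back to \cite{BRT}.

\paragraph{Restricted eigenvalue condition (REC):} There is $\mu>0$ such that $\|Zv\|_n^2\ge\mu\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

\medskip\noindent
The square on $\|v\|$ is missing from the display in \cite{Yang} but is used in the proof there. If $\gammastar=0$, the condition is void and we set $\mu=C$ below.

\begin{theorem}\label{thm:main}
Assume REC and $\|\gammastar\|_1\le\rhobar$. Suppose that $\|G^{-1}\|_{\infty,\infty}$, $\|G\|_2$, $\max_j\|X_j\|_n^2$ and $\max_j\|Z_j\|_n^2$ are at most $C$, that $\|B\|_\infty\le\tau$, and that $\|B\alpha\|_\infty\le\nu\le(2Cd)^{-1}$. Let
\begin{equation}\label{eq:lambda}
\lambda\ge\lambda_0+8Cd\,\rhobar\,\tau,\qquad\text{where}\quad
\lambda_0=2\sigma\sqrt{\frac{2C\log p}{n}}+\frac{4\sigma C^2d}{\sqrt n}.
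\end{equation}
Put $c=\min\{1/5,\,s/(2d)\}$. Then, with probability at least $1-p^{-c}$, every solution of \eqref{eq:score}--\eqref{eq:lasso} satisfies
\begin{equation}\label{eq:main}
\|\Deltahat\|_\infty\le 42\,C^3\,\frac{\sqrt n\,\tau s\lambda}{\mu}+2C\nu\,\|W\|_1 .
\end{equation}
\end{theorem}

These are the hypotheses of \cite[Theorem 3]{Yang}, without the redundant condition $\|G^{-1}\|_\infty\le C$. The bound printed there, with failure probability $p^{-c}+n^{-c}$ for an unspecified constant $c>0$, is
\begin{equation}\label{eq:printed}
6\,\frac{\sqrt n\,\tau s\lambda}{\mu}+2C^2\sigma\nu+4C\sqrt n\,\rhobar\,\tau\nu .
\end{equation}
Thus $6$ becomes $42C^3$, the factor $C\sigma$ in the second term becomes $\|W\|_1$, and the third term is dropped. For fixed $C$ and $d$ we have $\|W\|_1=O_P(\sigma)$ and $c\ge1/(5d)$, so both remaining terms have their original order. A nonrandom bound follows as well. Each $W_j$ has variance at most $C\sigma^2$ and $d\le n$, so $\|W\|_1\le2d\sigma\sqrt{C\log n}$ outside an event of probability at most $1/n$.

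The next result shows that the changes are forced. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Write $R=\sqrt n\,\tau s\lambda/\mu$. Each of the following occurs under the hypotheses of Theorem~\ref{thm:main}, with $R>0$.
\begin{itemize}
\item[(a)] We have $n=p\to\infty$, $d=s=\sigma=1$, $C=2$ and $\nu=1/4$. The bound \eqref{eq:printed} tends to $2$, and every solution satisfies $|\Deltahat+W/5|\le2/\sqrt n$, where $W\sim\mathcal N(0,1)$.
\item[(b)] The values $C\ge50$ and $n,p\ge3$ are arbitrary, $d=s=1$ and $\nu=0$. With probability at least $1/2$, some solution satisfies $|\Deltahat|=C^3R/14400$.
\item[(c)] The constant $K\ge1$ is arbitrary, $n=p\to\infty$, $d=\lceil\sqrt{\log p}\,\rceil$, $s=1$, $C=2$ and $\nu=0$. With probability at least $p^{-o(1)}$, some solution satisfies $\|\Deltahat\|_\infty=KR$.
\end{itemize}
\end{proposition}

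By (a), any constant multiple of \eqref{eq:printed} fails with probability bounded away from zero, however the solution is selected. Parts (b) and (c) concern bounds that cover every solution, as the argument in \cite{Yang} sets out to do. By (b), the power $C^3$ is the right one. By (c), the exponent $c$ and the leading constant cannot both be free of $d$. We have not optimized the number $42$.

\subsection{Semiparametric efficiency}

For completeness we also derive the efficient limit \cite[Corollary 5]{Yang}, with its boundedness and tuning requirements written out.

\paragraph{Assumption D:} The rows $U^i=(X^i,Z^i)$ of the design are i.i.d., centered and independent of $w$, with $\mathbb E\exp(U^ia)\le\exp(C_0\|a\|^2/2)$ for all $a$. The population regression coefficient $\alphastar$ of $X^i$ on $Z^i$ satisfies $\max_j\|\alphastar_j\|_1\le M$, and $X^i-Z^i\alphastar$ has covariance matrix $(\Omega^\ast)^{-1}$.

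\begin{corollary}\label{cor:eff}
Let $n,p\to\infty$ and $s\log p/\sqrt n\to0$, with $d,\sigma,C,\mu,C_0,M$ and $\Omega^\ast$ fixed. Under Assumption D, take
\[
\alpha_j\in\argmin_{a\in\mathbb R^p}\Big\{\tfrac12\|X_j-Za\|_n^2+\tau\|a\|_1\Big\},\qquad \tau=D\sqrt{\frac{\log p}{n}},
\]
where the constant $D$ is large enough in terms of $C_0$ and $M$. Suppose that REC and the four bounds by $C$ in Theorem~\ref{thm:main} hold with probability tending to one, that $\|\gammastar\|_1\le\rhobar$, and that $\lambda=O(\sqrt{\log p/n})$ satisfies \eqref{eq:lambda}. Then $\Deltahat=O_P(s\log p/\sqrt n)$ and
\[
\sqrt n\,(\thetahat-\thetastar)\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2\Omega^\ast).
\]
\end{corollary}

For the sense in which $\sigma^2\Omega^\ast$ is the semiparametric efficiency bound, see \cite{vdG}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

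Write $u=\thetahat-\thetastar$, $h=\gammahat-\gammastar$ and $k=\sqrt{s/\mu}$. By symmetry $\|G^{-1}\|_2\le\|G^{-1}\|_{\infty,\infty}\le C$, which together with $\|G\|_2\le C$ gives $C\ge1$. Testing REC on a coordinate vector in $S$ gives $\mu\le C$.

\paragraph{The noise.} With $\Pi$ as in \eqref{eq:split}, let $\mathcal E$ be the event that
\[
\|n^{-1}Z^T(I-\Pi)w\|_\infty\le\frac59\,\lambda_0
\qquad\text{and}\qquad
\|\Pi w\|_n\le\frac{\lambda_0}{2}\sqrt{\frac{s}{Cd}}.
\]
The first vector has centered Gaussian entries of variance at most $C\sigma^2/n$. The variable $\chi^2=\|\Pi w\|^2/\sigma^2$ is chi-squared with at most $d+s\le2ds$ degrees of freedom, so $\mathbb E e^{\chi^2/4}\le2^{ds}$. Since $\ell:=n\lambda_0^2/(C\sigma^2)\ge8\log p+16d^2$, the bound $\mathbb P(|\mathcal N(0,1)|>t)\le e^{-t^2/2}$ and Markov's inequality give
\[
\mathbb P(\mathcal E^c)\le p\,e^{-25\ell/162}+2^{ds}e^{-s\ell/(16d)}
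\le e^{-2}p^{-1/5}+(2/e)\,p^{-s/(2d)}\le p^{-c}.
\]
The rest of the proof is deterministic and takes place on $\mathcal E$.

\paragraph{The score equation.} As $X=\Xtil+Z\alpha$, equation \eqref{eq:score} reads
\begin{equation}\label{eq:identity}
G\Deltahat=-\sqrt n\,Bh-B\alpha\,(W+\Deltahat).
\end{equation}
Multiplying by $G^{-1}$ and using $\|G^{-1}B\alpha\|_{\infty,\infty}\le Cd\nu\le1/2$, we obtain
\begin{equation}\label{eq:first}
\|\Deltahat\|_\infty\le2C\sqrt n\,\tau\|h\|_1+2C\nu\|W\|_1 .
\end{equation}

\paragraph{The Lasso equation.} Every $v\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:rec}
\|v_S\|_1-\tfrac13\|v_{S^c}\|_1\le k\,\|Zv\|_n ,
\end{equation}
because the left side is at most $\sqrt s\,\|v\|$, and is negative where REC does not apply. Put $\eta=\|\Pi w-Xu\|_n$. Moving $\gammahat$ toward the feasible point $\gammastar$ cannot decrease the objective in \eqref{eq:lasso}. Differentiating the loss in this direction and using convexity of the penalty gives the first line of
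\begin{align*}
\|Zh\|_n^2&\le\langle w-Xu,\,Zh\rangle_n+\lambda\big(\|\gammastar\|_1-\|\gammahat\|_1\big)\\
&\le\eta\,\|Zh\|_n+\tfrac59\lambda\|h_{S^c}\|_1+\lambda\big(\|h_S\|_1-\|h_{S^c}\|_1\big)\\
&=\eta\,\|Zh\|_n+\tfrac{13}{12}\lambda\big(\|h_S\|_1-\tfrac13\|h_{S^c}\|_1\big)-\tfrac1{12}\lambda\|h\|_1 .
\end{align*}
The second line uses \eqref{eq:split} and the fact that $Z_j^T(I-\Pi)=0$ for $j\in S$. Now apply \eqref{eq:rec}, and then $bx-x^2\le b^2/4$ with $x=\|Zh\|_n$, to get
\begin{equation}\label{eq:second}
\lambda\|h\|_1\le3\big(\eta+\tfrac{13}{12}k\lambda\big)^2 .
\end{equation}

\paragraph{Combining the two.} The vector $n^{-1/2}\Xtil W$ is the projection of $w$ onto the span of $\Xtil$, so $\|W\|_1^2\le Cd\,W^TGW\le Cd\,\|\Pi w\|^2$. By \eqref{eq:first} and $2Cd\nu\le1$, we have $\|u\|_1\le2n^{-1/2}\|W\|_1+2Cd\tau\|h\|_1$. Hence
\begin{equation}\label{eq:eta}
\eta\le\|\Pi w\|_n+\sqrt C\,\|u\|_1\le3C\sqrt d\,\|\Pi w\|_n+2C^{3/2}d\tau\|h\|_1 .
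\end{equation}
By the definition of $\mathcal E$ and $\|h\|_1\le2\rhobar$, this is at most $\frac32\sqrt{Cs}\,(\lambda_0+8Cd\rhobar\tau)\le\frac32Ck\lambda$. So \eqref{eq:second} gives $\|h\|_1\le3(\frac{31}{12})^2C^2k^2\lambda\le21\,C^2s\lambda/\mu$, and \eqref{eq:first} becomes \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $e_j$ denote the coordinate vectors and $\mathbf 1$ the vector of ones.

For (a), take $Z=\sqrt n\,I_n$, $X=\frac54\mathbf 1$ and $\alpha=\mathbf 1/(4\sqrt n)$. Then $\Xtil=\mathbf 1$, $G=\mu=1$, $\tau=n^{-1/2}$ and $B\alpha=1/4$. Take $\rhobar=n^{-1/2}$, $\gammastar=\rhobar e_1$ and equality in \eqref{eq:lambda}. The first and third terms of \eqref{eq:printed} tend to zero, and the second equals $2$. Identity \eqref{eq:identity} reads $\frac54\Deltahat=-\frac14W-\mathbf 1^Th$, and $|\mathbf 1^Th|\le2\rhobar$. This proves (a).

Parts (b) and (c) share a design. Let $a_1,\dots,a_d,f,g$ be orthonormal for $\langle\cdot,\cdot\rangle_n$. For $C\ge2$ and $\tau,z>0$ with $C\tau^2+z^2\le C$, put
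\[
X_j=C^{-1/2}a_j+\tfrac12\sqrt C\,f,\qquad Z_1=\sqrt C\,g,\qquad Z_2=\sqrt C\,\tau a_1+zf,\qquad Z_3=\tfrac12zf,
\]
and let the other columns of $Z$ vanish. Take $\alpha_j=(\sqrt C/z)e_3$, and $\gammastar=\varepsilon e_1$ with $0<\varepsilon\le\rhobar$. Then $\Xtil_j=C^{-1/2}a_j$, $G=I_d/C$, $\|B\|_\infty=\tau$ and $B\alpha=0$, and the column bounds hold. REC holds with $\mu=C/10$, because $\|Zv\|_n^2\ge Cv_1^2$, and $\|v\|^2\le10v_1^2$ when $\|v_{S^c}\|_1\le3|v_1|$.

Set $\gammahat=\rhobar e_2$ and define $\thetahat$ by \eqref{eq:score}. Identity \eqref{eq:identity} gives $\Deltahat=-C\sqrt n\,\tau\rhobar\,e_1$, so
\begin{equation}\label{eq:ratio}
\|\Deltahat\|_\infty/R=C^2\rhobar/(10\lambda).
\end{equation}
The residual $r=Y-X\thetahat-Z\gammahat$ is orthogonal to every $a_j$. Therefore $n^{-1}Z^Tr=(q_1,q_2,q_2/2,0,\dots,0)^T$, where
\[
q_1=\sqrt C\,\langle g,w\rangle_n+C\varepsilon,\qquad
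q_2=zN+z\rhobar\,\big(\tfrac12C^{3/2}\tau-z\big),\qquad
N=\Big\langle f-\frac C2\sum_ja_j,\,w\Big\rangle_n .
\]
If $|q_1|\le\lambda\le q_2$, then $n^{-1}Z^Tr\in q_2\,\partial\|\gammahat\|_1$. This is the optimality condition for \eqref{eq:lasso}, with multiplier $q_2-\lambda$ for the constraint, so $(\thetahat,\gammahat)$ is then a solution.

For (b), take $\tau=160/C^2$, $z=40/\sqrt C$, $\rhobar=1$ and $\lambda=9C\tau=1440/C$. As $\varepsilon=\sigma\to0$, condition \eqref{eq:lambda} eventually holds, while $q_1\to0$ and $q_2\to1600/C>\lambda$ in probability. The ratio \eqref{eq:ratio} equals $C^3/14400$.

For (c), take $\sigma=1$, $z^2=2/(5K)$, $\lambda=2\lambda_0$, $\rhobar=\lambda/z^2$, $\tau=z^2/(32d)$ and $\varepsilon=\lambda/4$. Then \eqref{eq:lambda} holds with equality, and the ratio \eqref{eq:ratio} equals $K$. The event $|q_1|\le\lambda$ has probability tending to one and is independent of $N\sim\mathcal N(0,(d+1)/n)$. Moreover $q_2\ge\lambda$ whenever $N\ge2\lambda/z$. Since $n\lambda^2/d=O(\sqrt{\log p})$, this last event has probability at least $\exp(-O(\sqrt{\log p}))=p^{-o(1)}$. \qed

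\subsection{Proof of Corollary~\ref{cor:eff}}

The bounds on $\alpha$ follow \cite[Theorem 4]{Yang}. Put $V=X-Z\alphastar$. The products $Z_{il}V_{ij}$ are centered, and both factors are sub-Gaussian with parameter at most $C_0(1+M^2)$. Bernstein's inequality for such products \cite[Lemma 2.7.7 and Corollary 2.8.3]{Ver} gives $\mathbb P(|\langle Z_l,V_j\rangle_n|>t)\le2e^{-bnt^2}$ for $0\le t\le1$, where $b>0$ depends only on $C_0$ and $M$. If $bD^2>4$, a union bound shows that $\|n^{-1}Z^TV\|_\infty\le\tau/2$ with probability tending to one.

On this event, comparing the node-wise objective at $\alpha_j$ and $\alphastar_j$ gives $\|\alpha_j\|_1\le\|\alphastar_j\|_1+\frac12\|\alpha_j-\alphastar_j\|_1$, so $\|\alpha_j\|_1\le3M$. The optimality conditions for the $\alpha_j$ give $\|B\|_\infty\le\tau$, so we may take $\nu=3M\tau\to0$. Furthermore, the entries of
\[
G-n^{-1}V^TV=B(\alphastar-\alpha)+(\alphastar-\alpha)^Tn^{-1}Z^TV
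\]
are at most $6M\tau$ in absolute value. By Chebyshev's inequality $n^{-1}V^TV\to(\Omega^\ast)^{-1}$ in probability, and hence $G^{-1}\to\Omega^\ast$ in probability. Given the design, $W$ is $\mathcal N(0,\sigma^2G^{-1})$, so $W$ converges in distribution to $\mathcal N(0,\sigma^2\Omega^\ast)$. Theorem~\ref{thm:main}, applied given the design, yields $\Deltahat=O_P(s\log p/\sqrt n)$, and Slutsky's theorem finishes the proof. \qed

\section{Discussion}\label{sec:discussion}

The asymptotic normality of the CLasso rests on the two inequalities \eqref{eq:first} and \eqref{eq:second}. The term $8Cd\rhobar\tau$ in \eqref{eq:lambda} enters only in the last two sentences of the proof, which makes other choices of $\lambda$ easy to treat. For example, if $\lambda\ge C(\lambda_0+8Cd\rhobar\tau)$, then $\eta\le\frac32k\lambda$, and $42C^3$ improves to $42C$.

The dependence on the radius can also be weakened. For any $\lambda\ge\lambda_0$, substituting \eqref{eq:eta} into \eqref{eq:second} and using $\|h\|_1^2\le2\rhobar\|h\|_1$ gives, on $\mathcal E$,
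\[
\lambda\|h\|_1\le41\,C^2s\lambda^2/\mu+48\,C^3d^2\rhobar\,\tau^2\|h\|_1 .
\]
So Theorem~\ref{thm:main} holds with $164$ in place of $42$ whenever $\lambda\ge\max\{\lambda_0,\,96C^3d^2\rhobar\tau^2\}$. When $\lambda$ and $\tau$ are of order $\sqrt{\log p/n}$, condition \eqref{eq:lambda} forces $\|\gammastar\|_1$ to stay bounded, whereas this condition lets it grow like $\sqrt{n/\log p}$.

We have not revisited the results of \cite{Yang} on uniqueness and on the iterative algorithm, which make further assumptions.

\end{document}
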